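# A Short Finite-Particle Analysis of Newton Steps

Claude

*Autonomous unpublished manuscript*

**Abstract:**
Differentiating a particle filter gives estimates of the gradient and Hessian of the log-likelihood, and these can drive Newton's method. The main theorem of Tan's thesis *Differentiable Plug-And-Play Particle Filtering* asserts that this method converges linearly with finitely many particles. The rate printed there is false, because a lower bound on the estimated Hessian stands where an upper bound is needed. We prove the corrected theorem, with a better constant, by a short argument whose only probabilistic input is the bounded differences inequality for independent variables. The same argument sharpens the later version of the theorem due to Tan, Abkemeier, He, Hooker and Ionides.

**Keywords and phrases:** Particle filter, Newton's method, bounded differences, ratio estimator.

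## 1. Introduction

Let $f=-\ell$ be the negative log-likelihood of a partially observed Markov process (POMP), with minimizer $\theta^*$. One run of a differentiable particle filter at $\theta_n$ returns estimates $g_n$ of $\nabla f(\theta_n)$ and $H_n$ of $\nabla^2 f(\theta_n)$. The particle Newton method stops if $\|g_n\|\le\sigma\epsilon$, and otherwise moves to
$$\theta_{n+1}=\theta_n-\eta H_n^{-1}g_n .$$
Write $\Delta_n=f(\theta_n)-f(\theta^*)$, and suppose that $\gamma I\preceq\nabla^2f\preceq\Gamma I$. Theorem 7 of Tan [12] takes $\sigma>4$, $\beta\in(0,1)$, and enough particles to make $\|g_n-\nabla f(\theta_n)\|\le\epsilon$ and $H_n\succeq cI$ likely. It asserts that if
$$\eta\le\frac{c(1-\beta)}{\Gamma},\qquad \epsilon\le\frac{c(1-\beta)}{2\Gamma}\|g_n\|, \tag{1}$$
then with probability at least $(1-\delta)^2$,
$$\Delta_{n+1}\le\Big(1-\frac{8\eta\beta\gamma}{9c}\Big)\Delta_n, \tag{2}$$
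and that the method terminates with $\|\nabla f\|\le(1+\sigma)\epsilon$.

**A necessary correction:** Inequality (2) cannot be proved as printed. It fails for a quadratic $f$ with exact derivatives (Appendix A.1). The faulty step is [12, (62)], which uses $g^\top H^{-1}g\ge\|g\|^2/c$, whereas $H\succeq cI$ gives the reverse inequality. The denominator in (2) must be an upper bound $C$ on the eigenvalues of $H_n$. Even writing $\Gamma$ for $c$ is not enough without a further assumption (Appendix A.2). We prove the theorem with $C$ in the denominator and with $8/9$ improved to $2$.

**Where the work lies:** Resampling makes the particles dependent, so the hard part is to show that $g_n$ and $H_n$ are accurate. We prove this directly and cite no theorem about particle systems.

### 1.1. Previous Literature

The derivative estimates go back to Poyiadjis et al. [9], and Ścibior and Wood [11] obtain them by automatic differentiation. Tan [12] bounds their errors using an extra resampling step and the concentration theorem of Del Moral and Rio [4], and then adapts the Armijo analysis of Roosta-Khorasani and Mahoney [10]. The theorem in [4] itself rests on a second-order expansion of a nonlinear semigroup, concentration for triangular arrays, and estimates of inverse Legendre transforms.

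The closest result to ours is Theorem 2 in the revised version of Tan et al. [13], which already has an upper spectral bound in the rate. There the eigenvalues of the curvature matrix are clipped to $[c,C]$. For $\sigma\ge 2C/(c(1-\beta))$, the contraction factor is $1-(2\eta\beta\gamma/C)(\sigma/(\sigma+1))^2$.

Exponential bounds for particle filters have also been proved by estimating all moments [3], by induction with an inequality for ratios [5], and by treating a martingale and its remainder separately [6].

We borrow three standard ideas. The telescoping of the particle error over time is found in Del Moral [2, Chapter 7]. The covariance formula for the bias of a ratio is due to Hartley and Ross [7]. Measuring gradient errors in the metric of the Newton step is customary; see, for example, de Klerk et al. [1].

### 1.2. Our Contributions

We shorten both halves of the proof.

1. We apply bounded differences to the ratio formed by each generation of particles, without linearizing it. This removes the semigroup expansion, its remainder terms and the extra resampling step.
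2. We obtain the descent from one identity that involves the true gradient. This removes the Armijo argument, and also the conversion between $\|g_n\|$ and $\|\nabla f\|$ that costs a factor $4/9$ in [12].

The complete proof is in Sections 3.1–3.3. Appendix B compares our particle count with that of [12].

## 2. Background

### 2.1. The Model and the Particle Filter

Fix data $y^*_{1:T}$ and an open convex set $\Theta\subseteq\mathbb R^p$. The simulator is driven by independent noises $U_0,\dots,U_T$ whose laws do not depend on $\theta$. The state $x_t$ is thus a function of $\theta$ and of the path $Z_t=(U_0,\dots,U_t)$. Suppressing $\theta$, put
$$w_t(Z_t)=p(y_t^*\mid x_t,\theta)>0,\qquad V(Z_T)=-\sum_{t=1}^T\log w_t(Z_t).$$
Then $f=-\log\mathbb E e^{-V}$, and the posterior mean of a function $\varphi$ of the path is $\pi(\varphi)=\mathbb E[e^{-V}\varphi]/\mathbb E[e^{-V}]$.

The filter starts from $J$ independent copies $\xi_{1,1},\dots,\xi_{1,J}$ of $Z_1$. At each time $t\ge2$, every particle $\xi_{t,j}$ independently chooses a parent with probability proportional to $w_{t-1}$ and appends a fresh copy of $U_t$. The estimate of $\pi(\varphi)$ is
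$$\hat\pi(\varphi)=\frac{\sum_j w_T(\xi_{T,j})\varphi(\xi_{T,j})}{\sum_j w_T(\xi_{T,j})}.$$

### 2.2. The Derivative Estimates

All derivatives are taken in $\theta$. The estimates in [12, (21)–(24)], with the sign changed, are
$$g=\hat\pi(\nabla V),\qquad H=\hat\pi(\nabla^2V)-\operatorname{Cov}_{\hat\pi}(\nabla V). \tag{3}$$
Differentiating $f$ under the expectation shows that $\nabla f$ and $\nabla^2f$ are given by the same formulas with $\pi$ in place of $\hat\pi$. The curvature contributed by a single path is
$$K=\nabla^2V-(\nabla V-\nabla f)(\nabla V-\nabla f)^\top .$$
Recentering the covariance in (3) gives
$$\nabla^2f=\pi(K),\qquad H=\hat\pi(K)+(g-\nabla f)(g-\nabla f)^\top. \tag{4}$$
Each Newton iteration uses fresh randomness. If $H_n$ is singular, we leave $\theta_n$ unchanged.

### 2.3. Assumptions

The following are to hold at every $\theta\in\Theta$. We write $\operatorname{osc}\varphi=\sup\varphi-\inf\varphi$.

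**Assumption 1** (Strong Convexity)**.** The likelihood $\mathbb Ee^{-V}$ can be differentiated twice under the expectation, $\gamma I\preceq\nabla^2f\preceq\Gamma I$ with $\gamma>0$, and $\Theta$ contains $\theta^*$ and the iterates.

**Assumption 2** (Finite Filter Constant)**.** With $q_t(z)=\mathbb E[w_t\cdots w_T\mid Z_t=z]$ and $\rho_t=\sup q_t/\inf q_t$, we have $\sum_{t=1}^T\rho_t^2\le B<\infty$.

**Assumption 3** (Gradient Oscillation)**.** We have $\operatorname{osc}(\partial_iV)\le D_1$ for $i=1,\dots,p$.

**Assumption 4** (Positive Mean Curvature)**.** We have $\operatorname{osc}\lambda_{\min}(K)\le D_2$ and $\pi(\lambda_{\min}(K))\ge\gamma'>0$.

With $D_1=D_2=1$, these are the hypotheses of [12], written for paths. Appendix B explains the correspondence. Assumption 2 holds, for instance, when the measurement densities are bounded above and away from zero.

### 2.4. Standard Inequalities

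Taylor's theorem and Assumption 1 give, for $\theta,\theta+h\in\Theta$,
$$f(\theta+h)\le f(\theta)+\nabla f(\theta)^\top h+\tfrac\Gamma2\|h\|^2,\qquad \|\nabla f(\theta)\|^2\ge2\gamma\,(f(\theta)-f(\theta^*)). \tag{5}$$

We also use the bounded differences inequality [8]. If $F$ is a function of $J$ independent variables, and changing any one of them changes $F$ by at most $d$, then
$$\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2Jd^2/8}\quad(\lambda\in\mathbb R),\qquad \operatorname{Var}F\le Jd^2/4. \tag{6}$$
The first bound is Hoeffding's lemma applied to the Doob martingale of $F$. The second follows by letting $\lambda\to0$.

## 3. Finite-Particle Analysis

### 3.1. Bounding the Particle Error

**Lemma 1** (One Generation)**.** *Let $\xi_1,\dots,\xi_J$ be i.i.d., let $1\le q\le\rho$ and $0\le v\le1$ be measurable functions, and set*
$$R=\frac{\sum_jq(\xi_j)v(\xi_j)}{\sum_jq(\xi_j)},\qquad r=\frac{\mathbb E[q(\xi_1)v(\xi_1)]}{\mathbb E[q(\xi_1)]}.$$
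*Then $\mathbb Ee^{\lambda(R-r)}\le\exp\{(\lambda^2+2\lambda)\rho^2/(8J)\}$ for all $\lambda\ge0$.*

*Proof.* Fix every variable except $\xi_j$, and let $m\in[0,1]$ be the $q$-weighted mean of the other values of $v$ (take $m=0$ if $J=1$). Then
$$R-m=\frac{q(\xi_j)}{\sum_iq(\xi_i)}\,(v(\xi_j)-m)\in\frac\rho J\,[-m,\,1-m].$$
So (6) applies to $R$ with $d=\rho/J$. It applies with the same $d$ to $W=\sum_jq(\xi_j)/(J\,\mathbb Eq(\xi_1))$. Since $\mathbb EW=1$ and $\mathbb E[WR]=r$, the Cauchy–Schwarz inequality gives
$$\mathbb ER-r=-\operatorname{Cov}(R,W)\le\frac{\rho^2}{4J}.$$
Combining this with the exponential bound in (6) proves the claim. □

**Lemma 2** (Concentration on Paths)**.** *Under Assumption 2, if $\operatorname{osc}\varphi\le D$ and $s>0$, then*
$$\mathbb P\big(\hat\pi(\varphi)-\pi(\varphi)>s\big)\le\exp\Big(1-\frac{2Js^2}{BD^2}\Big).$$

*Proof.* After shifting and scaling, we may take $D=1$ and $0\le\varphi\le1$. We may also take $s\le1$, since otherwise the event is empty. Define
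$$v_t(z)=\frac{\mathbb E[w_t\cdots w_T\,\varphi(Z_T)\mid Z_t=z]}{q_t(z)}\in[0,1],\qquad R_t=\frac{\sum_j(q_tv_t)(\xi_{t,j})}{\sum_jq_t(\xi_{t,j})},$$
and $R_0=\pi(\varphi)$. Note that $R_T=\hat\pi(\varphi)$.

Given the earlier generations, the particles at time $t$ are i.i.d. Lemma 1 therefore applies to $R_t$, with $q=q_t/\inf q_t$ and $\rho=\rho_t$. We claim that its center $r$ is $R_{t-1}$. For $t=1$, this is the definition of $\pi$. For $t\ge2$, both $h_t=q_t$ and $h_t=q_tv_t$ satisfy $h_{t-1}(z)=w_{t-1}(z)\,\mathbb E[h_t(Z_t)\mid Z_{t-1}=z]$. Hence
$$\mathbb E[h_t(\xi_{t,1})\mid\text{earlier generations}]=\frac{\sum_jh_{t-1}(\xi_{t-1,j})}{\sum_jw_{t-1}(\xi_{t-1,j})},$$
and the quotient of these two expectations is $R_{t-1}$.

Conditioning successively at $t=T,\dots,1$ now gives
$$\mathbb Ee^{\lambda(R_T-R_0)}\le\exp\{(\lambda^2+2\lambda)B/(8J)\}.$$
By Markov's inequality with $\lambda=4Js/B$, the probability is at most $\exp(s-2Js^2/B)$. □

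### 3.2. Bounding the Gradient and the Hessian

**Lemma 3** (Accuracy of the Derivatives)**.** *Let Assumptions 1–4 hold, and let $\epsilon>0$, $\delta\in(0,1)$ and $c\in(0,\gamma')$. If*
$$J\ge\frac B2\max\Big\{\frac{pD_1^2}{\epsilon^2}\log\frac{4ep}{\delta},\ \frac{D_2^2}{(\gamma'-c)^2}\log\frac{2e}{\delta}\Big\}, \tag{7}$$
*then, with probability at least $1-\delta$,*
$$\|g-\nabla f\|\le\epsilon\quad\text{and}\quad H\succeq cI. \tag{8}$$

*Proof.* Apply Lemma 2 to the $2p$ functions $\pm\partial_iV$ with $s=\epsilon/\sqrt p$, and to $-\lambda_{\min}(K)$ with $s=\gamma'-c$. The failure probabilities sum to at most $\delta$. Outside these events the gradient bound holds, and (4) gives
$$H\succeq\hat\pi(K)\succeq\hat\pi(\lambda_{\min}(K))\,I\succeq cI. \qquad\square$$

### 3.3. Convergence Analysis

**Theorem 4** (Linear Convergence)**.** *Take the hypotheses of Lemma 3, including (7), and let $\beta\in(0,1)$ and $\sigma>1$. Conditionally on the earlier iterations, iteration $n$ satisfies both of the following with probability at least $1-\delta$.*

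*(a) If the method stops, then $\|\nabla f(\theta_n)\|\le(1+\sigma)\epsilon$.*

*(b) If it does not stop, and $\eta$ and $C$, which may be random, satisfy*
$$0<\eta\le\frac{c(1-\beta)}\Gamma,\qquad C\ge\lambda_{\max}(H_n),\qquad \epsilon\le\frac{1-\beta}2\sqrt{\frac cC}\,\|g_n\|, \tag{9}$$
*then*
$$\Delta_{n+1}\le\Big(1-\frac{2\eta\beta\gamma}{C}\Big)\Delta_n. \tag{10}$$

*Suppose further that (9) holds with fixed $\eta$ and $C$ whenever the method does not stop. Put $\kappa=\eta\beta(\sigma-1)^2\epsilon^2/C$, and let $N\ge0$ be an integer with $e^{-2\eta\beta\gamma N/C}\Delta_0\le\kappa$. Then, with probability at least $(1-\delta)^{N+1}$, the method stops at some $n\le N$ with the bound in (a). If $\|\nabla f\|\le G$ on $\Theta$, as is assumed in [12], it stops almost surely.*

*Proof.* Call an iteration good if (8) holds. By Lemma 3, this has conditional probability at least $1-\delta$. On a good iteration, (a) is the triangle inequality.

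For (b), drop the index $n$ and write $a=\nabla f(\theta_n)=g+u$. Use the inner product $\langle x,y\rangle=x^\top H^{-1}y$, with norm $\|\cdot\|_*$. By (8) and (9),
$$\|u\|_*\le\frac\epsilon{\sqrt c}\le\frac{1-\beta}2\,\frac{\|g\|}{\sqrt C}\le\frac{1-\beta}2\|g\|_* .$$
Since $|1-2\beta|+\beta(1-\beta)/2\le1$, it follows that $\|(1-2\beta)g-\beta u\|_*\le\|g\|_*$. Expanding and applying Cauchy–Schwarz, we get
$$\langle a,g\rangle-\beta\|a\|_*^2=(1-\beta)\|g\|_*^2+\langle u,(1-2\beta)g-\beta u\rangle\ge\frac{1-\beta}2\|g\|_*^2. \tag{11}$$
We have $\|H^{-1}g\|^2\le\|g\|_*^2/c$ and $\Gamma\eta/c\le1-\beta$. So (5) and (11) give
$$\Delta_{n+1}-\Delta_n\le-\eta\langle a,g\rangle+\frac{\eta(1-\beta)}2\|g\|_*^2\le-\eta\beta\|a\|_*^2\le-\frac{\eta\beta}C\|a\|^2. \tag{12}$$
As $\|a\|^2\ge2\gamma\Delta_n$, this proves (10).

For termination, a good iteration that does not stop has $\|a\|>(\sigma-1)\epsilon$, and so $\Delta_n>\kappa$ by (12). If iterations $0,\dots,N$ were all of this kind, (10) would give $\Delta_N\le\kappa$, a contradiction. This proves the bound $(1-\delta)^{N+1}$.

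If $\|\nabla f\|\le G$, then every $\Delta_n\le G^2/(2\gamma)$, so one $N$ serves from every iterate. The chance of surviving $k$ blocks of $N+1$ iterations is then at most $(1-(1-\delta)^{N+1})^k$, which tends to zero. □

**Remark:** One can always take $C=\lambda_{\max}(H_n)$ in checking (9). If $\nabla^2V\preceq CI$ for a constant $C$, then $H_n\preceq CI$ by (3). In that case, the last condition in (9) is automatic once $\sigma\ge2\sqrt{C/c}/(1-\beta)$.

### 3.4. Relationship to Tan [12] and Tan et al. [13]

The conditions (1) imply those on $\eta$ and $\epsilon$ in (9) whenever $C\le\Gamma^2/c$. This includes $C=\Gamma$, a bound that is used without proof in [12, (51)]. If also $C\le9c/4$, then (10) gives the printed inequality (2), with probability at least $1-\delta>(1-\delta)^2$.

When $K$ is controlled from both sides, no condition on $H_n$ is needed. The statement of [12] then holds under (1) itself, with $\Gamma$ in place of $c$ in (2).

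**Corollary 5** (A Deterministic Rate)**.** *Let Assumptions 1–3 hold, and let each entry of $K$ have oscillation at most $D_3$. Take $c\in(0,\gamma)$, $b=(\gamma-c)/2$ and*
$$J\ge\frac B2\max\Big\{\frac{pD_1^2}{\min(\epsilon^2,b)},\ \frac{p^2D_3^2}{b^2}\Big\}\log\frac{4ep^2}\delta .$$
*Then the conclusions of Theorem 4 hold with $C=2\Gamma-c$, and with (9) replaced by (1) and $\eta>0$. In particular, the contraction factor is at most $1-\eta\beta\gamma/\Gamma$.*

*Proof.* Apply Lemma 2 to the entries of $\pm\nabla V$ and $\pm K$, of which there are at most $4p^2$. With probability at least $1-\delta$, we get $\|g-\nabla f\|^2\le\min(\epsilon^2,b)$ and $\|\hat\pi(K)-\pi(K)\|\le b$. By (4), $\|H-\nabla^2f\|\le\gamma-c$, so $cI\preceq H\preceq CI$. Since $cC\le\Gamma^2$, (1) implies (9) on this event. Use it as the good event in the proof of Theorem 4. □

**Corollary 6** (Clipped Curvature)**.** *Let Assumptions 1–3 hold, and replace $H_n$ by any symmetric matrix with spectrum in $[c,C]$, where $c>0$. Take*
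$$0<\eta\le\frac{c(1-\beta)}\Gamma,\qquad \sigma\ge\frac{2\sqrt{C/c}}{1-\beta},\qquad J\ge\frac{BpD_1^2}{2\epsilon^2}\log\frac{2epM}\delta .$$
*With probability at least $1-\delta$, each of the first $M$ iterations that is run either satisfies (10) or stops with $\|\nabla f(\theta_n)\|\le(1+\sigma)\epsilon$ and $\Delta_n\le(1+\sigma)^2\epsilon^2/(2\gamma)$.*

*Proof.* By Lemma 2, the gradient bound in (8) fails with conditional probability at most $\delta/M$ at each iteration. Condition (9) holds whenever $\|g_n\|>\sigma\epsilon$. The proofs of (a) and (b) now apply, and (5) bounds $\Delta_n$ at a stop. □

The gradient estimate analyzed in [13] is formed after one more resampling. That amounts to adding a time $T+1$ with $w_{T+1}=1$, which changes $B$ to $B+1$. Under our regularity assumptions, Corollary 6 therefore gives the conclusion of [13, Theorem 2]. It removes the factor $(\sigma/(\sigma+1))^2$ from the rate, and it needs only $\sqrt{C/c}$ in place of $C/c$ in the threshold for $\sigma$.

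## 4. Discussion

The convergence of particle Newton steps comes down to three facts:

1. A weighted mean of independent samples has bounded differences, and its bias is a covariance.
2. In the particle filter, the weighted mean formed by one generation is the target of the next.
3. In the $H^{-1}$ metric, a small relative gradient error gives descent by (11).

### 4.1. Obstacles and Limitations

The proof needs multinomial resampling at every step, since it uses conditional independence. The constant $B$ can grow exponentially in $T$ when the latent process does not mix. Strong convexity is usually only a local property of a POMP likelihood, and we assume that the iterates stay where it holds.

Our comparison with [13] is based on its main text. We have not matched its regularity conditions to ours, or examined the proof and particle count in its supplement.

### 4.2. Future Work

The implementation in [13] uses systematic resampling and discounted weights. Covering these would require a substitute for Lemma 1 and a bound on the bias caused by discounting. The descent step would be unchanged.

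## Appendix A: Testing Inequality (2) on Toy Examples

### A.1. The Printed Rate Fails

Take $T=p=1$ and $\Theta=(-2,2)$. Let $Y_1\sim\mathcal N(\theta,1)$ regardless of the state, with $y_1^*=0$. Then $f=\theta^2/2$ up to a constant, and $g=\theta$ and $H=K=1$ for every $J$ and every seed. All the assumptions hold with $\gamma=\gamma'=\Gamma=1$.

Choose
$$\theta_n=1,\quad\beta=\tfrac12,\quad c=\tfrac1{10},\quad\eta=\tfrac1{20},\quad\epsilon=\tfrac1{40},\quad\sigma=5.$$
Then (1) holds and the method does not stop. With probability one, $\Delta_{n+1}/\Delta_n=(1-\eta)^2=0.9025$, whereas (2) claims that this ratio is at most $7/9$.

In this model we may take $C=1$, and $(1-\eta)^2>1-2\eta$. Letting $\beta\to1$, with $\eta$ and $\epsilon$ small enough for (9), shows that the constant $2$ in (10) cannot be increased.

### A.2. An Upper Bound on the Estimated Hessian Is Needed

Take $T=1$ and $p=2$, and let $\Theta$ be the open disc of radius $2$ about the origin. Let $X_0=X_1=X\sim\text{Bernoulli}(\alpha)$. Choose a smooth function $\psi$ of the first coordinate of $\theta$, with $\psi''$ a narrow bump, so that
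$$\psi(1)=\psi'(1)=0,\qquad 0\le\psi''\le\psi''(1)=1/\alpha,\qquad|\psi'|\le\tfrac12 .$$
We observe the value $0$ from $\mathcal N(\theta,I)$ and, independently, the value $1$ from $\text{Bernoulli}(e^{-X\psi})$. Then $V=\|\theta\|^2/2+X\psi$ up to a constant, and
$$K=\operatorname{diag}\big(1+X\psi''-(X-\pi(X))^2\psi'^2,\ 1\big).$$
On $\Theta$ we have $0\le\psi\le3/2$, and hence $\pi(X)\le\alpha$. The assumptions hold with $\gamma=\gamma'=3/4$, $\Gamma=2$, $D_1=D_2=1$, $B=e^3$ and $G=3$. None of these depends on $\alpha$.

Given $\delta\le1/6$ and any $J$, choose $\alpha$ so that $(1-\alpha)^J=1-3\delta$. Then $J\alpha\le6\delta$. At $\theta_n=(1,0)$ the weights are equal and $g=\nabla f=(1,0)$. Moreover $H=\operatorname{diag}(1+k/(J\alpha),1)$, where $k$ counts the particles with $X=1$. Take $\eta$ and $\epsilon$ small enough that (1) holds and the method does not stop.

With probability $3\delta>1-(1-\delta)^2$, we have $k\ge1$. The step then has length at most $6\eta\delta$, so by convexity $f$ falls by at most $6\eta\delta$. Also $\Delta_n\ge1/4$, by (5) with $h=(-1/2,0)$. Thus
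$$\Delta_{n+1}\ge(1-24\eta\delta)\Delta_n .$$
For small $\delta$, this contradicts (2) even with $\Gamma$ in place of $c$.

## Appendix B: Comparing the Hypotheses and Particle Counts

Nothing in this appendix is used in Section 3.

### B.1. The Normalization of the Hessian

Lemma 6 of [12] writes the Hessian estimate as $\sum_jH_j$ and treats $\gamma'=\mathbb E\lambda_{\min}(H_j)$ as independent of $J$. If $H_j$ included its particle weight, we would have $\gamma'\le\Gamma/J$, and [12, (36)] would force $J<\Gamma^2/(2c^2)$. But [12, (27)], together with (1) and $\|g\|\le G$, forces $J>4\Gamma^2/c^2$. The theorem would then be vacuous.

We therefore read $H_j$ as the curvature of particle $j$ before weighting, centered at the true gradient so that it depends on that particle alone. This is the matrix $K$, and the hypotheses of that lemma become Assumption 4.

### B.2. The Filter Constant

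The counts in [12] involve a constant from [4], written $\beta_t^2$ there and $\beta_*^2$ here. It must be computed on paths, because the derivatives depend on whole ancestral trajectories. It is a sum over times, including the extra resampling step. By [4, Section 2.1], in the notation of Lemma 2, its term at time $t$ is the square of
$$\sup_{\mu}\ \sup_{\operatorname{osc}\varphi\le1}\ \operatorname{osc}\left(\frac{q_t}{\mu(q_t)}\Big(v_t-\frac{\mu(q_tv_t)}{\mu(q_t)}\Big)\right),$$
where $\mu$ ranges over probability measures on paths up to time $t$.

Let $\mu$ be the point mass at $z'$, and let $\varphi$ indicate that the path begins with $z\ne z'$. The function above equals $q_t(z)/q_t(z')$ at $z$ and $0$ at $z'$. So the term at time $t$ is at least $\rho_t^2$, and the extra resampling contributes $1$. Finiteness of $\beta_*$ thus implies Assumption 2, with a constant $B\le\beta_*^2-1$.

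The counts in [12], where $D_1=D_2=1$, imply
$$J>\frac{2p\beta_*^2}{\epsilon^2}\log\frac{6p}\delta,\qquad J>\frac{8\beta_*^4\log^2(1/\delta)}{\gamma'^2}\ge\frac{32B\log^2(1/\delta)}{\gamma'^2}.$$
The first bound always exceeds the first term of (7). The second exceeds the second term when $\delta\le1/2$ and $c\le\gamma'/2$, because then $16\log^2(1/\delta)\ge\log(2e/\delta)$. In that range, every particle number allowed in [12] is allowed in Theorem 4. For the remaining $\delta\in(0,1)$ and $c\in(0,\gamma')$, the theorem holds with the count (7).
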